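# Must Policy Improvement Meander? Lower Bounds on the Occupancy Measure Trajectories of Exact Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Nkhumise, Basu, Prescott and Gilra score a reinforcement learning algorithm by the path that its occupancy measures trace in Wasserstein space. Their Effort of Sequential Learning (ESL) is the length of this path divided by the direct distance to the optimum. Their Optimal Movement Ratio (OMR) is the share of the length spent approaching the optimum. We study how close policy improvement can bring these indices to their ideal value 1 in tabular discounted MDPs with exact action values.

Take $S$ states, effective horizon $H$, and the discrete or gridworld Manhattan metric. We construct a two-action MDP and an initial policy from which every convergent method that follows the advantages at each state has ESL $\Omega(\min\{S,H\})$ and OMR $O(1/\min\{S,H\})$. This holds for all step sizes, even if the method knows the optimal policy. For the discrete metric and direct distances bounded below, both bounds are optimal up to a factor $O(\log S)$.

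Standard methods can be exponentially worse. We construct MDPs on which they pass through all $2^{S-4}$ action patterns of $S-4$ states. Natural policy gradient with bounded, nonsummable steps does so at a horizon exponential in $S$. Softmax policy gradient with a constant step does so at every discount factor. All our constructions use very small reward gaps.

## 1 Introduction

Regret and iteration counts say little about the route that a reinforcement learning (RL) algorithm takes. To describe the route, Nkhumise et al. (2024) map each policy produced during training to its occupancy measure, and measure the resulting path by optimal transport. Their benchmark is an oracle that moves straight to the optimal policy. They interpret excess length as a cost of the exploratory process, a term that covers both data collection and the learning rule. In their experiments, ESL ranges from about 6 into the thousands and OMR stays near one half.

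It is natural to ask how much of this excess better data or better tuning could remove. We give the algorithm exact action values and find that a large excess remains. Our results rest on two observations. *First*, a small chance of revisiting earlier mistakes can dictate the order in which states become improvable. This order can force long detours. *Second*, gradient methods respond to accumulated advantages. One state can then compute an absolute value of an accumulated signal, and a sequence of states can fold that signal exponentially many times.

**Contributions.** *1. A limit for all improvement methods.* We consider every convergent trajectory whose updates have positive advantage at each state that they change. On one MDP, all such trajectories have ESL $\Omega(\min\{S,H\})$, from a uniform or a suitably random initial policy. From a particular deterministic initial policy, all but a bounded part of their length is spent moving strictly away from the optimum (Section 3.1).

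*2. A nearly matching oracle.* Every finite MDP with a unique optimal occupancy measure has an improving trajectory with at most $S$ updates and ESL $O(H\log S)$ in the discrete metric (Section 3.2).

*3. Exponential effort for gradient methods.* We give a Klee–Minty construction for policy mirror descent with bounded steps at long horizons. It also applies to softmax policy gradient with a constant step at any horizon. Both have ESL $\Omega(\gamma2^S/S)$, where $\gamma$ is the discount factor (Section 4).

## 2 Preliminaries

**Markov Decision Processes.** We consider finite MDPs with $S$ states, initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. Write $\rho=1-\gamma$ and $H=1/\rho$. The available actions may depend on the state. For a stationary policy $\pi$, let $V^\pi$ and $Q^\pi$ be its value functions, $A^\pi=Q^\pi-V^\pi$ its advantage, and $J^\pi=\mathbb E_{s\sim\mu}V^\pi(s)$.

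**Occupancy Measure.** The occupancy measure of $\pi$ is
$$v_\pi(s,a)=\rho\sum_{t\ge0}\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a),$$
with state marginal $v_\pi(s)$. We assume that the optimal occupancy measure $v^*$ is unique. The point mass at $z$ is $\mathbf e_z$.

**Wasserstein Distance.** Let $\mathcal W_1$ be the 1-Wasserstein distance for the ground metric $d=d_{\mathcal S}+d_{\mathcal A}$. By duality, $\mathcal W_1(v,v')$ is the maximum of $\langle f,v-v'\rangle$ over 1-Lipschitz functions $f$. A maximizer satisfies $f(z)-f(z')=d(z,z')$ whenever an optimal plan moves mass from $z$ to $z'$ (Villani, 2009). Our lower bounds use the following condition.

**Assumption 1.** *The metric $d$ has diameter at most 3, and there are states $G,T_0,T_1$ with*
$$d_{\mathcal S}(G,T_0)=d_{\mathcal S}(G,T_1)=1\le d_{\mathcal S}(T_0,T_1).$$

It holds for the *discrete metric*, in which $d_{\mathcal S}$ and $d_{\mathcal A}$ take values in $\{0,1\}$. It also holds for the Manhattan metric on a square grid scaled to side 1, with $d_{\mathcal A}\le1$. There, $G$ is a corner and $T_0,T_1$ are the two adjacent corners.

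**ESL and OMR.** For a trajectory $\pi_0,\pi_1,\dots$, write $v_k=v_{\pi_k}$ and
$$\mathcal C=\sum_k\mathcal W_1(v_k,v_{k+1}),\qquad D=\mathcal W_1(v_0,v^*).$$
Let $K^+$ be the set of updates that strictly reduce the *distance-to-optimal* $\mathcal W_1(v_k,v^*)$. The indices of Nkhumise et al. are
$$\eta=\frac{\mathcal C}{D},\qquad \kappa=\frac1{\mathcal C}\sum_{k\in K^+}\mathcal W_1(v_k,v_{k+1}).$$
We allow infinitely many updates, and set $\eta=1$ if $D=0$. If $v_k\to v^*$, the updates in $K^+$ have total length at least $D$. Hence every convergent trajectory of finite length with $D>0$ satisfies
$$\kappa\ge1/\eta.\tag{1}$$

## 3 Policy Improvement as a Constraint on Trajectories

**Definition 1** (Improving trajectory). *An update $\pi\to\pi'$ is improving if, at every state $s$, either $\pi'(\cdot\mid s)=\pi(\cdot\mid s)$ or*
$$\sum_a\pi'(a\mid s)A^\pi(s,a)>0.$$
*A trajectory is improving if all its updates are.*

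By the policy improvement theorem, such an update has $V^{\pi'}\ge V^\pi$ (Puterman, 1994). The definition covers the exact tabular forms of the following methods, with arbitrary step sizes.

- Howard's policy iteration, single-state policy iteration and conservative policy iteration, provided they leave alone any state with no positive advantage.
- Policy mirror descent, including natural and projected policy gradient (Kakade, 2001; Xiao, 2022). Its update maximizes a multiple of the advantage minus a Bregman divergence from $\pi$, so any change has positive advantage.
- Softmax policy gradient. Its update is $\pi'(a\mid s)\propto\pi(a\mid s)e^{c\,\pi(a\mid s)A^\pi(s,a)}$ with $c\ge0$. Every term of $\sum_a\pi A^\pi(e^{c\pi A^\pi}-1)$ is nonnegative, and one is positive if the policy changes.

### 3.1 A Lock That Forces a Detour

Fix an even $n\ge4$. The *lock* has decision states $s_1,\dots,s_n$ and starts at $s_1$. The states $G,T_0,T_1$ are absorbing, with zero reward and one common action. Any further states are absorbing and unreachable. Each $s_i$ has two actions.

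- **Go** has reward 0. It returns to $s_1$ with probability $\rho$ and otherwise moves to $s_{i+1}$, where $s_{n+1}=G$.
- **Quit** has reward $-\rho^{3i}$ and draws the next state from
$$q_i=\frac12\mathbf e_{T_{\lceil i/2\rceil\bmod2}}+\Big(\frac18+\frac i{8n}\Big)(\mathbf e_{T_0}+\mathbf e_{T_1})+\Big(\frac14-\frac i{4n}\Big)\mathbf e_G.$$

The unique optimal policy always goes. However, going at $s_i$ risks a return to earlier states, where quitting is far more costly. So $s_i$ cannot be corrected until the earlier states are almost correct. As the corrections advance, a constant mass moves back and forth between $T_0$ and $T_1$, while the mass at $G$ slowly falls.

**Proposition 1** (Every improvement method meanders). *Let Assumption 1 hold, and let $n$ be even with $4\le n\le\min\{S-3,H/50\}$. In the lock, every improving trajectory with $v_k\to v^*$ satisfies the following.*

*(a) If $\pi_0$ is uniform or always quits, then $1/2\le D\le6/5$ and $\eta\ge(n-2)/12$.*

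*(b) If the initial probabilities of going are independent, and each is at most $1/2$ with probability at least $1/2$, then $\mathbb E\eta\ge(n-2)/192$.*

*(c) If $\pi_0$ always quits, then every update that changes the occupancy measure strictly increases the distance-to-optimal, except in a final stretch of length at most 4. In particular, $\kappa\le40/(n-2)$.*

(Proof in Appendix A.1)

Part (b) covers a uniformly random deterministic policy and independent symmetric random logits. Part (c) shows that one half is not a floor for OMR, even when no state's value ever decreases.

### 3.2 How Well Can an Improving Oracle Do?

Write $\mathrm{TV}$ for the total variation distance.

**Proposition 2** (A short improving trajectory). *In every finite MDP with a unique optimal occupancy measure, and from every $\pi_0$, some improving trajectory reaches $v^*$ in at most $S$ updates and satisfies*
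$$\sum_k\mathrm{TV}(v_k,v_{k+1})\le4H(1+\ln2S)\,\mathrm{TV}(v_0,v^*).$$
(Proof in Appendix A.2)

The discrete metric has $\mathrm{TV}\le\mathcal W_1\le2\,\mathrm{TV}$. Together with (1), this gives
$$\frac1\kappa\le\eta\le\min\Big\{\frac{2S}D,\ 8H(1+\ln2S)\Big\}.$$
Among tasks with $D\ge1/2$, both bounds of Proposition 1 are therefore optimal up to constants when $S\le H$. They are optimal up to $O(\log S)$ in general.

## 4 Exponential Effort of Gradient Methods

The trajectory of Proposition 2 is chosen with knowledge of the optimal policy. We now turn to methods that use only the current action values. At a state with actions 0 and 1, write $\Delta^\pi(s)=Q^\pi(s,1)-Q^\pi(s,0)$.

**Definition 2** (Mirror method). *A link is a continuous nondecreasing function $\sigma:\mathbb R\to[0,1]$ with $\sigma(0)=1/2$ and limits 0 and 1. The mirror method with link $\sigma$ and steps $\alpha_k>0$ plays $\pi_k(1\mid s)=\sigma(\theta_k(s))$, where*
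$$\theta_0(s)=0,\qquad\theta_{k+1}(s)=\theta_k(s)+\alpha_k\Delta^{\pi_k}(s).$$

The logistic link gives natural policy gradient. Other links give policy mirror descent from the uniform policy with any Legendre regularizer. By *softmax policy gradient* we mean exact gradient ascent on $J^\pi$ in the tabular logits, started at zero.

The *folding MDP* has $n=S-4$ decision states $s_1,\dots,s_n$ and absorbing states $x,y,T_0,T_1$. Its initial distribution is uniform. Its parameters are $\xi\in(0,1/12]$ and $g,\varepsilon\in(0,1]$. State $x$ has one action, with reward $-\varepsilon g$. State $y$ has action 0 with reward $-g$ and action 1 with reward 0. The states $T_0,T_1$ have one action, and all other rewards vanish.

Put $a_i=2(\gamma\xi/2)^i$, and define measures of mass at most $3\xi$ by
$$L_1^0=2\xi\mathbf e_x,\qquad L_1^1=\xi\mathbf e_y,\qquad L_{i+1}^0=\gamma\xi(L_i^0+L_i^1),\qquad L_{i+1}^1=2\xi\mathbf e_{s_i}+\tfrac12\xi a_i\mathbf e_y.$$
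Action $a$ at $s_i$ moves according to $L_i^a$ and sends the remaining probability to $T_a$.

**Proposition 3** (A tour of all action patterns). *Let $S\ge5$ and let Assumption 1 hold. Consider either of the following.*

*(a) A mirror method with a given bounded sequence of steps satisfying $\sum_k\alpha_k=\infty$, at any horizon $H\ge H_0(S,\sigma)$. For natural policy gradient, $H_0=2^{O(S)}$.*

*(b) Softmax policy gradient with a given constant step, at any $\gamma\in(0,1)$.*

*There are parameters $\xi,g,\varepsilon$ for which the vector $(\pi_k(1\mid s_i))_{i\le n}$ comes within $2^{-2n-9}$, in every coordinate, of each of the $2^n$ vertices of $\{0,1\}^n$. Moreover,*
$$\eta\ge\frac{\gamma\,(2^{S-4}-1)}{9S}.$$
(Proof in Appendix A.3)

The ratio $u$ of the costs accumulated at $x$ and at $y$ serves as a slow clock. The first decision follows the sign of $2u-1$. Each later state compares acting well at its predecessor with acting uniformly there. This comparison approximately applies the map $t\mapsto2|t|-1$, which doubles the number of sign changes.

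## 5 Related Works

The closest work is that of Nkhumise et al. (2024), who define ESL and OMR, bound the error in estimating path length, and measure the indices for several algorithms. The lower bound on ESL that they state is 1. *Propositions 1 and 2 identify the benchmark that policy improvement can attain in the worst case.*

Exponentially long pivot sequences go back to Klee and Minty (1972), and exponentially long parametric paths to Murty (1980). For policy iteration, lower bounds were proved by Melekopoglou and Condon (1994), Fearnley (2010), Hollanders et al. (2012), and Zhong and Ye (2026). The preprint arXiv:2612.34243 gives an exponential lower bound for path-following interior point methods on MDPs. The folding MDP borrows the pairing of a choice with an average from Melekopoglou and Condon. Iterated tent maps are also familiar from Telgarsky (2016). *Proposition 3 makes smooth policy updates carry out such a tour.* For softmax policy gradient this happens at a fixed discount factor, where Howard's method needs only polynomially many updates (Ye, 2011).

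Agarwal et al. (2021) prove global convergence results for natural and softmax policy gradient. Li et al. (2023) show that the latter can take exponential time. Their mechanism is a sequence of long plateaus, and waiting on a plateau adds little to ESL. Our analysis uses the view of these methods as online learners at each state (Even-Dar et al., 2009). It is also guided by the identification of the natural gradient flow with the entropy regularization path (Müller and Çaycı, 2024).

Path lengths have been studied in other geometries. Gupta et al. (2021) bound the Euclidean length of gradient descent. Sharon and Kuhnle (2026) compare natural gradient descent toward a target distribution with the Fisher–Rao geodesic, and find ratios ranging from 1 to order $\sqrt{\log d}$.

## 6 Discussion and Future Works

A large ESL or a small OMR need not indicate poor data collection. In our examples the action values are exact, and the detours come from the update rule. In the lock, no tuning within the class of improving updates removes them. Comparing an algorithm with its exact counterpart would help to separate this effect from the cost of exploration.

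The results have limits. They concern tabular policies and exact values, and do not cover sampled updates or the greedy policies of Q-learning. The lock has reward gaps as small as $H^{-3n}$. The horizon in Proposition 3(a) is exponential in $S$ for natural policy gradient, and unbounded step sizes are excluded. In Proposition 3(b), the reward at $x$ is doubly exponentially small.

We leave open whether the factor $\log S$ in Proposition 2 is necessary. We also leave open whether Proposition 3(b) holds with rewards of polynomial bit length.

## Appendix A: Theoretical Analysis

Both lower bounds use the test function
$$h(s)=\tfrac12\big(d_{\mathcal S}(s,T_0)-d_{\mathcal S}(s,T_1)\big).$$
Put $d_{01}=d_{\mathcal S}(T_0,T_1)\ge1$. The function $h$ is 1-Lipschitz and satisfies $|h|\le d_{01}/2$, $h(T_1)=-h(T_0)=d_{01}/2$ and $h(G)=0$.

### A.1 Proof of Proposition 1

**The occupancy measure.** Let $p_i$ be the probability of going at $s_i$. Put $P_i=p_1\cdots p_i$, $P_0=1$ and $\beta=\gamma^2$. A successful forward step has discounted weight $\gamma(1-\rho)=\beta$. The discounted weight of a first return to $s_1$ is
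$$r=\gamma\rho\sum_{i=1}^n\beta^{i-1}P_i\le n\rho\le\frac1{50}.$$
Summing over returns gives
$$(1-r)\,v_\pi=\sum_{i=1}^n\beta^{i-1}\Big[\rho P_i\,\mathbf e_{(s_i,\mathrm{go})}+(P_{i-1}-P_i)\big(\rho\,\mathbf e_{(s_i,\mathrm{quit})}+\gamma q_i\big)\Big]+\beta^nP_n\mathbf e_G.\tag{2}$$
Thus every policy puts mass at most $1/49$ on the decision states. The coefficient of $q_i$ in $v_\pi$ is $\lambda_i(P_{i-1}-P_i)$, where
$$\lambda_i=\frac{\gamma\beta^{i-1}}{1-r}\in[0.96,\,1.03].$$

We have $\mathcal W_1(v^*,\mathbf e_G)\le3/49$ and $\mathcal W_1(v_\pi,\mathbf e_G)\le1+2/49$. So $D\le6/5$ for every $\pi_0$. The two initial policies in (a) have $P_n\le1/16$. They put mass at least $0.96\cdot\frac{15}{16}\cdot\frac34=0.675$ on $\{T_0,T_1\}$, which gives $D\ge1/2$.

**The order is forced.** Suppose that an improving update from $\pi$ increases $p_i$, where $i\ge2$. All values are nonpositive, so
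$$-\rho^{3i}<Q^\pi(s_i,\mathrm{go})\le\gamma\rho V^\pi(s_1).$$
Counting only quits before $s_i$ on the first pass gives
$$V^\pi(s_1)\le-\beta^n\rho^{3(i-1)}(1-P_{i-1}).$$
Hence $1-P_{i-1}<\rho^2/(\gamma\beta^n)\le\rho$. Including the trivial case $i=1$, we obtain
$$p_i\text{ can increase only from a policy with }P_{i-1}\ge1-\rho\ge0.99.\tag{3}$$

Call $i$ *low* if $p_i\le1/2$ under $\pi_0$. Convergence to $v^*$ implies $p_i\to1$. So for each low $i$, there is a first update $k_i\to k_i+1$ that increases $p_i$. We have $p_i\le1/2$ up to time $k_i$. By (3), $k_i<k_j$ whenever $i<j$ are both low.

**Parts (a) and (b).** Let $i$ be odd, with $i$ and $i+1$ low. At time $k_i$,
$$P_{i-1}-P_{i+1}\ge0.99\cdot\tfrac34=0.7425.$$
The remaining differences $P_{j-1}-P_j$ sum to at most $0.2575$. Each $q_j$ favors one of $T_0,T_1$ by mass $1/2$, and $q_i,q_{i+1}$ favor the same one. Under $v_{k_i}$, that state exceeds the other in mass by at least
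$$\tfrac12(0.96\cdot0.7425-1.03\cdot0.2575)>0.223.$$
After allowing for the decision states,
$$|\langle h,v_{k_i}\rangle|\ge\frac{d_{01}}2\Big(0.223-\frac1{49}\Big)>0.1,$$
and the sign is that of $h$ at the favored state.

The favored state changes when $i$ increases by 2. If $i,\dots,i+3$ are all low, the trajectory therefore has length at least $1/5$ between times $k_i$ and $k_{i+2}$. These time intervals do not overlap, and there are $n/2-1$ candidates for $i$. In (a), all of them contribute, so $\mathcal C\ge(n-2)/10$. In (b), each contributes with probability at least $1/16$. Dividing by $D\le6/5$ proves both parts.

**Part (c).** The value of quitting is constant, and the value of going is nondecreasing along the trajectory. Each $p_i$ starts at zero. Once it increases, going stays strictly better at $s_i$. Hence every $p_i$, and every $P_i$, is nondecreasing.

Regard (2) as defining $v$ on the convex set $1\ge P_1\ge\dots\ge P_n\ge0$. With $q_{n+1}=\mathbf e_G$, differentiation gives
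$$\frac{\partial v}{\partial P_i}=\lambda_i(q_{i+1}-q_i+\zeta_i),\qquad\|\zeta_i\|_1\le\frac{3\rho}\gamma+(1-\beta)+\rho\le7\rho.\tag{4}$$
The three error terms come from the decision states, the discount on $q_{i+1}$, and the derivative of $r$. The vector $\zeta_i$ has total mass zero and the diameter is at most 3. Hence $|\langle f,\zeta_i\rangle|\le11\rho$ for every 1-Lipschitz $f$.

Consider an update with $k<k_n$, so that $P_n=0$ at both ends. Let $f$ be an optimal dual function for $\mathcal W_1(v_k,v^*)$. Each of $T_0,T_1$ has mass at least $0.96/8$ under $v_k$, whereas $v^*$ has mass at most $1/49$ outside $G$. Every transport plan thus moves mass from both states to $G$, and
$$f(T_0)=f(T_1)=f(G)+1.$$
It follows that $\langle f,q_{i+1}-q_i\rangle=1/(4n)$ for $i<n$. Let $P$ and $P'$ be the vectors before and after the update. Integrating (4) along the segment between them gives
$$\mathcal W_1(v_{k+1},v^*)-\mathcal W_1(v_k,v^*)\ge\langle f,v_{k+1}-v_k\rangle\ge0.96\Big(\frac1{4n}-11\rho\Big)\sum_i(P_i'-P_i).$$
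Since $\rho\le1/(50n)$, this is positive whenever the occupancy measure changes.

From time $k_n$ onward, (3) bounds the total increase of $\sum_iP_i$ by $1+n\rho\le1.02$. By (4), the remaining length is at most $1.03\,(3+11\rho)\,1.02<4$. Together with $\mathcal C\ge(n-2)/10$, this proves (c). ∎

### A.2 Proof of Proposition 2

We switch states from $\pi_0$ to a fixed deterministic policy $\pi^*$ that is optimal at every state. That $S$ improving switches suffice is classical. The task is to group them so that the length is controlled.

**Weights.** Let $b(s)=1-\pi_0(\pi^*(s)\mid s)$ and $B=H\sum_sv^*(s)b(s)$. The sum $\sum_sv_0(s)b(s)$ is the mass that $v_0$ gives to a set on which $v^*$ vanishes. It is therefore at most $\mathrm{TV}(v_0,v^*)$. Since $0\le b\le1$,
$$B\le2H\,\mathrm{TV}(v_0,v^*).$$
Give each state the weight $m(s)=Hv^*(s)b(s)+B/S$. The weights sum to $2B$.

Let $\pi$ be the current policy and $R=J^{\pi^*}-J^\pi$. If $R=0$, then $v_\pi=v^*$ and we stop. Otherwise, let $U$ be the set of unswitched states with $b(s)>0$. For $s\in U$, put
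$$\Delta(s)=Q^\pi(s,\pi^*(s))-\mathbb E_{a\sim\pi_0(\cdot\mid s)}\big[Q^\pi(s,a)\mid a\ne\pi^*(s)\big].$$
The advantage of $\pi^*(s)$ is $b(s)\Delta(s)$. The performance difference identity (Kakade and Langford, 2002) gives
$$R=H\sum_sv^*(s)A^\pi(s,\pi^*(s))=\sum_{s\in U}Hv^*(s)b(s)\Delta(s).\tag{5}$$
In particular, $B>0$.

**The length of one update.** Suppose that we switch a set $I\subseteq U$ on which $\Delta\ge t>0$. This update is improving. Let $\tau$ be the first time at which $\pi$ takes an action other than $\pi^*(s)$ at some $s\in I$. The old and new policies can be coupled to agree before $\tau$. So the update has total variation length at most $\mathbb E\gamma^\tau$.

The gap $R$ is the expected discounted sum of the nonnegative terms $V^*(s_j)-Q^*(s_j,a_j)$ under $\pi$. Keeping only the terms from time $\tau$ onward gives
$$R\ge\mathbb E\big[\gamma^\tau\big(V^*(s_\tau)-Q^\pi(s_\tau,a_\tau)\big)\big]\ge\mathbb E\big[\gamma^\tau\Delta(s_\tau)\big]\ge t\,\mathbb E\gamma^\tau.$$
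The middle step averages over $a_\tau$ and uses $V^*(s)\ge Q^\pi(s,\pi^*(s))$. The update therefore has length at most $R/t$.

**Choosing the set.** List the states of $U$ with $\Delta>0$ in decreasing order of $\Delta$. Write $\Delta_j,m_j$ for their values and weights, and put $M_j=m_1+\dots+m_j$. Since $B/S\le M_j\le2B$,
$$\sum_j\frac{m_j}{M_j}\le1+\ln2S.$$
By (5),
$$R\le\sum_jm_j\Delta_j\le(1+\ln2S)\max_jM_j\Delta_j.$$
Switch the first $j$ states, for a maximizing $j$. The length is at most $R/\Delta_j\le(1+\ln2S)M_j$.

Each state is switched at most once. Hence there are at most $S$ updates, with total length at most $2B(1+\ln2S)$. ∎

### A.3 Proof of Proposition 3

**The recursion.** Write $p_i=\pi(1\mid s_i)$, $\Delta_i=\Delta^\pi(s_i)$ and $c(s)=-V^\pi(s)$. The cost of action $a$ at $s_i$ is $c_i^a=\gamma\langle L_i^a,c\rangle$, and
$$c_i^0+c_i^1-2c(s_i)=(2p_i-1)\Delta_i.$$
Substituting the definitions of $L_i^a$ and $a_i$ gives
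$$\frac{\Delta_1}{a_1}=2c(x)-c(y),\qquad\frac{\Delta_{i+1}}{a_{i+1}}=2(2p_i-1)\frac{\Delta_i}{a_i}-c(y).\tag{6}$$
At the optimum, $c(y)=0<c(x)$. By induction in (6), action 1 is then strictly optimal at every $s_i$, so $v^*$ is unique. Under every policy, $|\Delta_i|\le gH$.

Along a trajectory with steps $\alpha_j$, define
$$X_k=\sum_{j<k}\alpha_jc_j(x),\qquad Y_k=\sum_{j<k}\alpha_jc_j(y),\qquad z_{i,k}=\frac1{a_i}\sum_{j<k}\alpha_j\Delta_{i,j}.$$

**Tent maps.** On $[0,1]$, let $\phi_1(u)=2u-1$ and $\phi_{i+1}=2|\phi_i|-1$. The function $\phi_i$ has slopes $\pm2^i$, and changes sign exactly at the odd multiples of $2^{-i}$.

Let $\mathcal U$ be the set of odd multiples of $2^{-n-1}$ in $(0,1)$. For $u\in\mathcal U$ and $i\le n$, we have $|\phi_i(u)|\ge2^{i-n-1}$. The first $i$ signs determine a dyadic interval of length $2^{-i}$. Thus the $2^n$ points of $\mathcal U$ give all $2^n$ sign patterns of $(\phi_1,\dots,\phi_n)$. Consecutive points differ in exactly one sign.

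Put $\delta=2^{-2n-8}$. Given a link $\sigma$, choose $M>0$ such that $|2\sigma(\theta)-1-\operatorname{sign}\theta|\le\delta$ whenever $|\theta|\ge M$. Put $Y_*=2^{n+4}M/a_n$.

**Lemma 1.** *Suppose that $p_{i,j}=\sigma(\theta_{i,j})$ and $\theta_{i,0}=0$. Suppose also that, for all $i$ and $j$,*
$$\theta_{i,j+1}-\theta_{i,j}=w_{i,j}\alpha_j\Delta_{i,j},\qquad|w_{i,j}-1|\le\delta,\qquad|p_{i,j+1}-p_{i,j}|\le\delta/2.\tag{7}$$
*If $Y_k\ge Y_*$ and $|X_k/Y_k-u|\le2^{-n-3}$ for some $u\in\mathcal U$, then*
$$|2p_{i,k}-1-\operatorname{sign}\phi_i(u)|\le\delta\qquad\text{for all }i\le n.$$

*Proof.* By (6), $|\Delta_i|/a_i\le2^i(c(x)+c(y))$. Also $X_k\le Y_k$. So the total variation of $z_i$ up to time $k$ is at most $\Lambda=2^{n+1}Y_k$.

Put $\tilde z_{i,j}=\theta_{i,j}/a_i$ and
$$B_i=\sum_{j<k}(2p_{i,j}-1)(z_{i,j+1}-z_{i,j}).$$
We compare $B_i$ with $|z_{i,k}|$ in four steps.

1. Replacing the increments of $z_i$ by those of $\tilde z_i$ changes the sum by at most $\delta\Lambda$. The total variation of $\tilde z_i$ is at most $2\Lambda$.
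2. The new sum is within $2\delta\Lambda$ of $\int_0^{\tilde z_{i,k}}(2\sigma(a_it)-1)\,dt$. Indeed, by monotonicity and (7), the integrand varies by at most $\delta$ over each step.
3. The integral is within $2\delta\Lambda+M/a_i$ of $|\tilde z_{i,k}|$, by the choice of $M$.
4. Finally, $|\tilde z_{i,k}-z_{i,k}|\le\delta\Lambda$.

Adding the errors gives
$$\big|B_i-|z_{i,k}|\big|\le6\delta\Lambda+M/a_n\le2^{-n-3}Y_k.$$
By (6), $z_{1,k}=2X_k-Y_k$ and $z_{i+1,k}=2B_i-Y_k$. The errors $E_i=|z_{i,k}/Y_k-\phi_i(u)|$ therefore satisfy
$$E_1\le2^{-n-2},\qquad E_{i+1}\le2E_i+2^{-n-2}.$$
Hence $E_i\le2^{i-n-2}$. So $z_{i,k}$ has the sign of $\phi_i(u)$ and magnitude at least $2^{-n-1}Y_k$. By step 4, $\tilde z_{i,k}$ has the same sign and magnitude at least $2^{-n-2}Y_k\ge M/a_i$. The choice of $M$ completes the proof. ∎

**The clock.** Let $\bar\alpha=\sup_j\alpha_j$ and $b_j=\pi_j(0\mid y)$. For each method, we will choose $\xi$ and $g$ so that three facts hold for all $\varepsilon\in(0,1]$:

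- condition (7) is satisfied;
- $b_j\to0$;
- $Y_K\ge Y_*$ for some $K$ that does not depend on $\varepsilon$.

Given these facts, set $\varepsilon=2^{-n-4}\alpha_0/(K\bar\alpha)$. We have $c_j(x)=\varepsilon gH$, $c_j(y)=b_jgH$ and $b_0=1/2$. Therefore
$$\frac{X_k}{Y_k}=\frac{\varepsilon\sum_{j<k}\alpha_j}{\sum_{j<k}\alpha_jb_j}$$
is at most $2^{-n-3}$ for $1\le k\le K$. It increases by at most $2^{-n-3}$ per step, and it tends to infinity. For each $u\in\mathcal U$, Lemma 1 applies at the first time that the ratio reaches $u$. These times increase with $u$. This proves the claimed tour, with accuracy $\delta/2$.

**Mirror methods.** Take $\xi=1/12$. Here $w_{i,j}=1$, and each step of $\theta_i$ has size at most $\bar\alpha gH$. A link is uniformly continuous, so (7) holds for sufficiently small $g$.

At $y$, we have $\theta_k(y)=g\sum_{j<k}\alpha_j\to\infty$, so $b_j\to0$. Let $K$ be the first time with $\theta_K(y)\ge1$. Since $1-\sigma$ is nonincreasing,
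$$Y_K\ge HI,\qquad I=\int_0^1(1-\sigma(t))\,dt>0.$$
For $H\ge2$, we have $a_n\ge48^{-n}$. Thus $Y_K\ge Y_*$ whenever
$$H\ge H_0=\max\{2,\ 16\cdot96^nM/I\}.$$
For the logistic link, we may take $M=\ln(2/\delta)$, and $I\ge1/4$. This gives $H_0=2^{O(S)}$.

**Softmax policy gradient.** Let $\alpha'$ be the step size. At a two-action state $s$, let $\ell$ be the difference of the logits and $p=1/(1+e^{-\ell})$. Write $\nu(s)=Hv_\pi(s)$. The policy gradient formula gives
$$\ell_{j+1}-\ell_j=2\alpha'\nu_j(s)\,p_j(1-p_j)\,\Delta^{\pi_j}(s).$$
This step has size at most $\alpha'gH$. Indeed, $\nu(s_i)\le1$, while at $y$ we have $\nu\le H$ and $\Delta=g$.

Change variables to $\theta=\psi(\ell)=2\ell+2\sinh\ell$. Then $p=\sigma(\theta)$ for a link $\sigma$. Moreover, $\psi'=1/(p(1-p))$ and $|(\ln\psi')'|\le1$. By the mean value theorem,
$$\theta_{j+1}-\theta_j=2\alpha'\nu_j(s)\,e^{t_j}\Delta^{\pi_j}(s),\qquad|t_j|\le\alpha'gH.\tag{8}$$

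Each $s_i$ is visited at most once. Reaching it from another starting state requires a first transition of probability at most $3\xi$. Hence
$$1/S\le\nu(s_i)\le1/S+3\xi.$$
Take $\xi=\delta/(12S)$, and choose $g$ with $\alpha'gH\le\delta/4$. Then (7) holds with $\alpha_j=2\alpha'/S$ and $w_{i,j}=S\nu_j(s_i)e^{t_j}$.

At $y$, we have $H/S\le\nu\le H$. So (8) gives $C_1k\le\theta_k(y)\le C_2k$, with positive constants independent of $\varepsilon$. In particular, $b_k\to0$. Since $\psi(\ell)\ge e^\ell-1$ for $\ell\ge0$,
$$b_k\ge\frac1{2+\theta_k(y)}\ge\frac1{2+C_2k}.$$
Thus $Y_k\to\infty$ uniformly in $\varepsilon$. A suitable $K$ exists at every discount factor.

**The length of the tour.** The quantity $F=\langle h,v_\pi\rangle$ depends only on $p_1,\dots,p_n$. Apply the policy gradient formula with reward $\rho h$. It expresses $\partial F/\partial p_i$ as $\nu(s_i)$ times the difference between the two action values at $s_i$.

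Action $a$ leads directly to $T_a$ with probability at least $1-3\xi$. That difference therefore lies between $\gamma d_{01}(1-6\xi)$ and $\gamma d_{01}$. As $\xi\le1/12$ and $1/S\le\nu(s_i)\le1$,
$$\frac{\gamma d_{01}}{2S}\le\frac{\partial F}{\partial p_i}\le\gamma d_{01}.$$
Between consecutive times of the tour, one $p_i$ changes by at least $1-\delta$, and each of the others changes by at most $\delta/2$. Thus $F$ changes in absolute value by at least
$$\gamma d_{01}\Big(\frac{1-\delta}{2S}-\frac{n\delta}2\Big)\ge\frac\gamma{3S}.$$
Since $h$ is 1-Lipschitz, $\mathcal C\ge\gamma(2^n-1)/(3S)$. Dividing by $D\le3$ completes the proof. ∎
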